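# The Total Cost of Model Checking in Learning-based Testing of Safety Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based testing (LBT) repeatedly model checks a hypothesis about a black-box system. Suppose the $k$ output bits of the system have minimal DFA with $s$ states in total. A learner such as Sindhu's IKL may then produce about $s$ hypotheses. We study whether all their checks must be paid for, when the requirement is given by a deterministic safety monitor. Let $M$ be the size of the product of the minimised system with the monitor.

We prove that every polynomial learner which is separated from its model checker can be forced to cause $\Omega(sM/\log^2 s)$ calls to a black-box monitor, however incremental the checker is. For IKL with a fixed invariant, saving a power of $s$ in the worst case would beat exhaustive search for satisfiability of branching programs. We then give a randomised algorithm whose checker also runs tests that it expects to pass. Over a fixed alphabet it makes $\tilde O(s^2)$ expected queries and takes $\tilde O(kM+s^2)$ expected time for the whole run, apart from processing externally supplied tests. Here each query counts as one step.

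## 1 Introduction

Learning-based testing [10], also known as black-box checking [12], searches for errors in a system under test (SUT) by learning a model of it and checking that model against a requirement. The IKL algorithm of Sindhu [16] is a learner designed for this purpose. It infers one DFA for each output bit of a deterministic Kripke structure, and it gives their reachable product to a model checker.

Sections 1.2 and 8 of [16] identify a conflict in this design. The learner's queries are cheap to generate but ignore the requirement. The checker's queries are relevant, but each costs a model check. The suggested remedy is to tune the frequency of hypotheses. In this paper we show that the repeated cost is inherent in separating the learner from the checker, and that for safety requirements it can be removed by joining them.

The rest of Section 1 states the results and surveys earlier work. Section 2 fixes the protocol and the cost model. Section 3 proves the lower bounds. Section 4 presents the new algorithm and Section 5 analyses it. Section 6 gives conclusions.

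### 1.1 Model Checking inside the Testing Loop

An LBT tool checks its current hypothesis before it falls back on other sources of tests, such as random testing. If the hypothesis violates the requirement, the violating input is executed. This exposes an error either in the SUT or in the hypothesis.

Let $s$ and $M$ be as in the abstract. One explicit-state check of the true system takes $\tilde O(kM)$ time. Even if no hypothesis is more expensive than the true system, checking each from scratch gives only the bound $\tilde O(s\cdot kM)$. Our subject is the factor $s$. The interesting case is $M\gg s$, which arises when there are many output bits or the monitor is large.

### 1.2 How Far the Loop Can Be Improved

(i) *A better learner and a better checker do not suffice.* Suppose the checker tells the learner only about violations, and accesses the monitor as a black box. For every polynomial learner there are instances, with adversarial fallback tests, on which every error-free checker makes $\Omega(sM/\log^2s)$ monitor calls (Theorem 3.2.2). This is unconditional and needs only one output bit.

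(ii) *For IKL, a fixed and known requirement is unlikely to help.* For each $k\ge3$, we reduce satisfiability of branching programs to checking the hypotheses that IKL produces on a given test file against one invariant. Replacing the factor $s$ by $s^{1-\eta}$ would give an exponential speed-up for satisfiability (Theorem 3.3.1 and Corollary 3.3.2).

(iii) *Auditing removes the factor.* The algorithm AKL (Audited Kripke Learning) keeps one search tree throughout the run and tests random nodes of it on the SUT. With unit-cost queries, its expected time is $\tilde O(kM+s^2)$, plus the time to process the fallback tests (Theorem 5.2.2).

On suitable instances of (i), AKL takes $\tilde O(M)$ expected time even when it is charged for every input symbol it executes. So the gap between the two architectures is a factor $s$, up to logarithms (Corollary 5.2.4).

### 1.3 Literature Survey

Checking every intermediate hypothesis was proposed by Peled, Vardi and Yannakakis [12] and developed in [4, 10]. Pellen et al. [13] recently evaluated it on safety requirements. Where the full model could be learned, it found violations with about 3.4% of the queries needed when only the final model is checked. Moerman [11] observed that products of separately learned components can be very large. Reuse of work between related checks has been studied in incremental model checking [9, 17] and in lazy abstraction [5], which also retains a search tree across refinements. We know of no earlier worst-case bound for an LBT run that improves on adding up the individual checks, and of no lower bound for this total.

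We borrow several techniques. The first lower bound uses combination locks, as in Angluin [2]. The second distributes the verification of a computation over several DFA, following Kozen [8] and Wehar [18]. AKL uses the classification trees of Kearns and Vazirani [7] and the binary search of Rivest and Schapire [14]. Its growing audit rate resembles Angluin's simulation of equivalence queries by sampling [3]. Its naming rule is a randomised form of Hopcroft's smaller-half rule [6], in the manner of Roditty and Zwick [15].

## 2 Mathematical Preliminaries and Notation

The input alphabet $\Sigma$ is fixed, and constants may depend on it. Logarithms are to base 2. The notation $\tilde O$ hides factors polylogarithmic in $s$ and $M$.

The SUT is a finite deterministic Kripke structure. Its output after $w\in\Sigma^*$ is $\lambda(w)\in\{0,1\}^k$, with $i$-th bit $\lambda_i(w)$. Let $\mathcal L_i=\{w:\lambda_i(w)=1\}$, and let $A_i$ be the minimal complete DFA for $\mathcal L_i$. It has $n_i$ states, and $s=n_1+\dots+n_k$. A state is *live* if it accepts some word, and *dead* otherwise.

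**2.1. Definition.** A *monitor* has a state set $R$, an initial state $r_0$, a transition function $\mu:R\times\Sigma\times\{0,1\}^k\to R$ and a set $\mathit{Bad}\subseteq R$. Its run on the SUT is given by
$$\rho(\varepsilon)=r_0,\qquad \rho(wa)=\mu(\rho(w),a,\lambda(wa)).$$
The word $w$ is a *failing test* if $\rho(w)\in \mathit{Bad}$.

**2.2. Definition.** A *hypothesis* is a family $H=(H_1,\dots,H_k)$ of DFA. It has outputs $\lambda^H$ and a monitor run $\rho^H$, defined as above. It is *safe* if $\rho^H(w)\notin \mathit{Bad}$ for all $w$.

The *configuration* of $w$ under $H$ consists of the states reached by $w$ in $H_1,\dots,H_k$, together with $\rho^H(w)$. The number of configurations is $M(H)$. We put $M=M(A_1,\dots,A_k)$ and assume that it is finite.

**2.3. Definition.** An *LBT tool* may take the following actions.

1. *Query* a word $w$, that is, execute it under the monitor and obtain $\lambda(w)$ and $\rho(w)$.
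2. *Call the monitor*, to evaluate $\mu$ once or to test one state for membership in $\mathit{Bad}$.
3. *Report* a failing test and stop.
4. *Publish* a hypothesis $H$, which must be safe. The *environment* then ends the run or supplies a *counterexample*, which is a word $w$ with $\lambda^H(w)\ne\lambda(w)$.

The environment represents the fallback tests. It may know the SUT and adapt to the published hypotheses, but it does not see the tool's internal choices. We write $L$ for the total length of the words it supplies.

Time is measured on a RAM, with a monitor state occupying one register. A monitor call or a query counts as one step, and its arguments are passed by reference. Thus work done by the SUT is measured by the number of queries, except in Corollary 5.2.4.

## 3 Lower Bounds for Separate Learning and Checking

### 3.1 The FID Algorithm

We first recall FID, the learning component of IKL [16, Section 4.2]. It reads a file of words and keeps their prefix closure $P$, initially $\{\varepsilon\}$. For each bit $i$ it keeps a set $V_i$, initially $\{\varepsilon\}$. For any word $\alpha$ let
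$$\mathrm{row}_i(\alpha)=\{v\in V_i:\alpha v\in\mathcal L_i\}.$$
An extra symbol $d_0$ has the empty row, and $d_0\sigma=d_0$.

A *conflict* for bit $i$ is a triple $(\alpha,\beta,\sigma)$ such that $\alpha,\beta\in P\cup\{d_0\}$ have equal rows but $\alpha\sigma$ and $\beta\sigma$ do not. After each word, FID removes all conflicts. It repeatedly chooses a conflict and a word $\gamma$ in exactly one of the two differing rows. It adds $\sigma\gamma$ to $V_i$ for each bit $i$ for which the triple is a conflict.

Initially, and whenever the word just read is a counterexample, FID then *synthesises* a hypothesis. The states of $H_i$ are the rows of $P\cup P\Sigma\cup\{d_0\}$. The initial state is $\mathrm{row}_i(\varepsilon)$, and a row accepts if it contains $\varepsilon$. For $\alpha\in P\cup\{d_0\}$, the letter $\sigma$ leads from $\mathrm{row}_i(\alpha)$ to $\mathrm{row}_i(\alpha\sigma)$. All other transitions lead to the rejecting sink $\emptyset$.

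Call a word *covered* for bit $i$ if the state it reaches in $A_i$ is dead or is also reached by a word of $P$.

**3.1.1. Lemma.** *Let $V=\bigcup_iV_i$.*

*(i) $V$ is suffix-closed. For each non-empty $v\in V$ there are $\alpha\in P$ and $i$ with $\alpha v\in\mathcal L_i$.*

*(ii) If there are no conflicts and $\alpha v\in P\cap\mathcal L_i$, then $\mathrm{row}_i(\alpha)\neq\emptyset$.*

*(iii) If $u$ is covered at the time of synthesis, then $\sigma$ leads from $\mathrm{row}_i(u)$ to $\mathrm{row}_i(u\sigma)$ in $H_i$.*

**Proof.** (i) When $\sigma\gamma$ is added, $\gamma$ is already in $V$, and one of $\alpha\sigma\gamma$, $\beta\sigma\gamma$ is accepted.

(ii) Otherwise comparison with $d_0$, letter by letter, shows that $\mathrm{row}_i(\alpha v)$ is empty. But it contains $\varepsilon$.

(iii) Rows depend only on states of $A_i$, so we may replace $u$ by a word of $P$ or by $d_0$. ∎

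Each $H_i$ has at most $n_i+1$ states. Each new word of $V$ increases the number of rows for some bit, so $|V|=O(s)$. By (iii), every counterexample to a newly synthesised hypothesis has an uncovered prefix. So FID, fed with counterexamples, is correct after at most $s$ of them.

### 3.2 Arbitrary Polynomial Learners

**3.2.1. Definition.** A tool is *separated* if it consists of a learner and a checker which interact as follows.

The learner makes queries, sees their outputs, and submits hypotheses. It may also obtain the pass/fail verdict of a query, which counts as a monitor call.

The checker decides whether each submitted hypothesis is safe, and must be right for every monitor. It may retain any information and may even know the SUT. If the hypothesis is unsafe, the learner receives a word witnessing this. Otherwise the hypothesis is published and the learner receives the environment's reply. Nothing else passes to the learner.

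The learner is *polynomial* if there is a constant $c$ such that, on one-bit systems and for all outcomes of its coins:

- its hypotheses have at most $(2s)^c$ states; and
- if it receives words of length at most $\ell$, it submits a correct hypothesis within $(2s+\ell)^c$ queries and submissions, unless the run ends earlier.

FID and the learners of [3, 7, 14] are polynomial.

**3.2.2. Lower Bound Theorem.** *Fix a polynomial learner. Let $n$ be sufficiently large, $b=\lceil\log^2n\rceil$, and $h=2^d-1\ge nb+2$. There are a one-bit SUT over $\{0,1\}$, a monitor and an environment with*
$$s=nb+2,\qquad M=nb+1+h,$$
*such that, with probability at least $1/2$ over the learner's coins, every separated tool using this learner makes at least*
$$nh=\Omega(sM/\log^2s)$$
*monitor calls. These calls are forced by $n$ hypotheses which, after minimisation, each have exactly $M$ configurations.*

**Proof.** Choose keys $\kappa_1,\dots,\kappa_n\in\{0,1\}^b$ independently and uniformly, and let $\kappa=\kappa_1\cdots\kappa_n$. For $0\le j\le n$, let $S_j$ be the minimal DFA for $\{\kappa_1\cdots\kappa_i:1\le i\le j\}$. The SUT is $S_n$, which has $nb+2$ states.

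While the input follows $\kappa$, the monitor stores its position and the number of outputs 1 seen. On any deviation it enters an absorbing state. On completing $\kappa$ with count $j$, it enters the root of a complete binary tree $C_j$ with $h$ states. It descends this tree according to the input, and the leaves are absorbing. The trees are disjoint and $\mathit{Bad}=\emptyset$. Under $S_j$ the whole of $C_j$ is reachable, and $M(S_j)=nb+1+h$.

Every hypothesis is safe, so the learner hears only from the SUT and the environment. Fix its coins and consider an *ideal run* in stages $j=0,\dots,n$. In stage $j$, queries are answered according to $S_j$, and a submission $H$ is answered as follows.

- If $H\not\equiv S_j$, the reply is the lexicographically first shortest word on which they differ.
- If $H\equiv S_j$ and $j<n$, the reply is $\kappa_1\cdots\kappa_{j+1}$, and the next stage begins.
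- If $H\equiv S_j$ and $j=n$, the run ends.

A *hit* is a query, or a reply of the first kind, that occurs in a stage $j<n$ and has prefix $\kappa_1\cdots\kappa_{j+1}$. Before the reply that ends stage $j$, the ideal run depends only on $\kappa_1,\dots,\kappa_j$. So any given step is a hit with probability at most $2^{-b}$.

The automata $S_j$ and $S_n$ differ only on words with prefix $\kappa_1\cdots\kappa_{j+1}$. Until the first hit, the ideal run is therefore a legal run on $S_n$. Its replies have length at most $\ell=(2s)^c+s$.

Put $Q=(2s+\ell)^c=n^{O(1)}$. With probability at least $1-Q2^{-b}\ge1/2$, there is no hit in the first $Q$ steps. The learner then submits an equivalent of $S_n$ within those steps. In a stage $j<n$ the reply to this would be a hit. Hence the learner passes through all stages and submits equivalents of $S_1,\dots,S_n$.

By averaging, fix keys for which this happens with probability at least $1/2$ over the coins. The actual environment gives the ideal reply whenever that is a counterexample. Otherwise it gives a shortest counterexample, or stops if there is none.

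Suppose the checker declares an equivalent of $S_j$ safe before some $r\in C_j$ has been tested for membership in $\mathit{Bad}$. With $\mathit{Bad}=\{r\}$ the run up to this point would be identical, and the declaration would be false. So all $nh$ states of $C_1,\dots,C_n$ are tested. ∎

### 3.3 IKL with a Fixed Invariant

The previous proof hides information in the monitor. We now let the checker see everything, and we fix the requirement:

> $\mathit{Inv}_k$: the $k$ output bits are never all 1.

Its monitor has two states. We make FID redirect one wrong transition to $n$ different places in turn.

**3.3.1. Reduction Theorem.** *Fix $k\ge3$. Let $\Phi$ be a deterministic branching program with $z$ nodes on $kb\le z$ variables, and let $n=2^b$. In time $n^2z^{O(1)}$ one can construct a $k$-bit SUT over nine letters, a file, and the hypotheses of an execution of FID on that file. The SUT has $n\le s=O(nz)$, and the file has total length $O(nz^2)$. For every execution of FID on the file:*

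*(i) $M$, and $M(H)$ for every hypothesis $H$, are at most $n^{k-1}z^{O(1)}$;*

*(ii) some hypothesis violates $\mathit{Inv}_k$ if and only if $\Phi$ is satisfiable.*

**Proof.** *The system.* Divide the variables into $k$ blocks of size $b$. A binary word describes a path from the source of $\Phi$ by listing the answers to its tests. For $y\in\{0,1\}^b$, let $K_i(y)$ be the set of words describing an accepting path on which all tests of block $i$ are answered according to $y$. This language has a DFA with at most $z+1$ states, and
$$\Phi(y_1,\dots,y_k)=1\iff K_1(y_1)\cap\dots\cap K_k(y_k)\ne\emptyset. \tag{1}$$
Enumerate $\{0,1\}^b$ as $y^1,\dots,y^n$. Put $J_0=\emptyset$ and $J_j=\{0,1\}^{(k-1)b}K_k(y^j)$ for $1\le j\le n$.

The alphabet is $\{0,1,\#,\mathsf D,\mathsf E,\mathsf F,\mathsf G,\mathsf T,\mathsf U\}$. For $0\le l\le2n$, let $\langle l\rangle$ be the binary code of $l$ with $b+2$ digits, and put
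$$\pi_l=\mathsf D\langle l\rangle\mathsf D,\qquad \varphi_l=\mathsf F\langle l\rangle\pi_l.$$
For $i<k$ define
$$\mathcal L_i=\{\mathsf T,\mathsf U\}\,\#\,\{y_1\cdots y_{k-1}w:\ y_1,\dots,y_{k-1}\in\{0,1\}^b,\ w\in K_i(y_i)\},$$
and define
$$\mathcal L_k=\{\mathsf{TE}\}\cup\{\varphi_0,\dots,\varphi_{2n}\}\cup\bigcup_{j=0}^n\Big(0\langle j\rangle J_j\ \cup\ \mathsf G\langle j\rangle\big(\{\mathsf E,\pi_j\}\cup\#J_j\big)\Big).$$
Each language has a DFA with $O(nz)$ states and contains only words of length $O(z)$. The words $\mathsf F\langle l\rangle$ reach distinct states of $A_k$, so $s\ge n$.

*The file.* It starts with $\mathsf G\langle0\rangle\mathsf E$ and $\varphi_0$. Next come words beginning with $\mathsf U$ that reach all non-initial live states of $A_1,\dots,A_{k-1}$. Then, for $j=1,\dots,n$, it lists:

1. words with prefix $0\langle j\rangle$ that reach all live states of $A_k$ reachable through this prefix;
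2. the words $\mathsf G\langle j\rangle$, $\varphi_{n+j}$ and $\varphi_j$, in this order.

One word per state suffices, so there are $O(nz)$ words, each of length $O(z)$. Note that $P$ never contains $\mathsf T$ or any $\mathsf G\langle j\rangle\mathsf D$.

The table of FID has $n^2z^{O(1)}$ entries. If equal rows are given a common identifier, each of the $O(nz)$ conflict searches and syntheses takes time $nz^{O(1)}$. This gives the construction time. We now establish four facts about every execution.

*(a) Until $\varphi_l$ is read, no word of $V$ ends in $\langle l\rangle\mathsf D$.* Otherwise Lemma 3.1.1(i) gives $\alpha\in P$ such that $\alpha\langle l\rangle\mathsf D$ is accepted. Then $\alpha$ is $\mathsf F\langle l\rangle\mathsf D$ or $\mathsf G\langle l\rangle\mathsf D$, and neither is in $P$.

*(b) Processing the first word puts $\mathsf E$ into $V_k$, and processing $\varphi_l$ puts $\pi_l$ into $V_k$.* By Lemma 3.1.1(ii), the rows of $\mathsf G\langle0\rangle$ and $\mathsf F\langle l\rangle$ respectively become non-empty. The first can contain only $\mathsf E$ and $\pi_0$, and (a) excludes $\pi_0$. The second can contain only $\pi_l$.

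*(c) No word of $V_k$ begins with $\#$.* Such a word requires a conflict $(\alpha,\beta,\#)$ for bit $k$. By symmetry we may take $\alpha=\mathsf G\langle j\rangle$ with $j\ge1$. By (b) its row contains $\mathsf E$. Since $\mathsf T\notin P$, we get $\beta=\mathsf G\langle j'\rangle$ for some $j'\ne j$. But $\pi_{\min(j,j')}$ is already in $V_k$ and separates their rows.

*(d) Each $\varphi_l$ causes a synthesis.* Consider $P$ and $V$ at the last synthesis before $\varphi_l$ is read. Let $\alpha$ be the shortest prefix of $\varphi_l$ outside $P$. It is a non-empty prefix of $\mathsf F\langle l\rangle$, and it leads $H_k$ to $\mathrm{row}_k(\alpha)$. Every $v$ with $\alpha v\in\mathcal L_k$ ends in $\langle l'\rangle\mathsf D$ for an unread $\varphi_{l'}$. By (a) the row is empty, so $H_k$ wrongly rejects $\varphi_l$.

*The hypotheses.* A hypothesis synthesised before the words beginning with $\mathsf U$ are read has no accepting state in $H_1,\dots,H_{k-1}$. It is safe and has $O(nz)$ configurations. Consider any later hypothesis.

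A first letter other than $\mathsf T$ or $\mathsf U$ sends $H_1,\dots,H_{k-1}$ to their sinks. The first letter $\mathsf U$ sends $H_k$ to its sink. The first letter $\mathsf T$ sends $H_k$ to the rejecting state $\{\mathsf E\}$.

By (a)–(c), a word of $P$ has row $\{\mathsf E\}$ exactly when it is $\mathsf G\langle j\rangle$ with $\varphi_j$ unread. If there is no such word, all transitions from $\{\mathsf E\}$ lead to the sink, and the hypothesis is safe. Otherwise $j\ge1$ is unique, and we say that the hypothesis has *type* $j$. By (d), applied to $\varphi_{n+j}$, every type occurs.

In a hypothesis of type $j$, all words are covered for each bit $i<k$. So $H_i$ accepts $\mathcal L_i$, by Lemma 3.1.1(iii). For bit $k$, all words with prefix $\mathsf G\langle j\rangle\#$ are covered, since this prefix reaches the same state as $0\langle j\rangle$. The words $\mathsf T$ and $\mathsf G\langle j\rangle$ have the same row. Hence $H_k$ accepts $\mathsf T\#x$ exactly when $x\in J_j$. By (1), the hypothesis is unsafe exactly when $\Phi$ has a satisfying assignment with last block $y^j$. This proves (ii).

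For (i), the first $k-1$ components have $O((nz)^{k-1})$ joint states. After the first letter $\mathsf T$, the component $H_k$ can reach only $O(z)$ states. Indeed, in type $j$ the letter $\#$ leads to the rows of the residuals of $J_j$. The letter $\mathsf E$ leads to the row of $\mathsf G\langle0\rangle\mathsf E$ and then to the sink. Every other letter leads to the sink, using (a) for $\mathsf D$. After any other first letter, either $H_k$ or all the other components are in their sinks. The same count applies to the SUT itself. ∎

If $\Phi$ is unsatisfiable, the model checker never returns a violation. The file is then a possible sequence of fallback tests in an ordinary IKL run.

**3.3.2. Corollary.** *Fix $k\ge3$ and $0<\eta\le1$. Suppose an algorithm, given the DFA $A_i$ and all hypotheses of an execution of FID, decides whether some hypothesis violates $\mathit{Inv}_k$. Suppose it takes time linear in its input plus $O(s^{1-\eta}M^*)$, where $M^*$ is the maximum of $M$ and all $M(H)$. Then satisfiability of branching programs with $v$ variables and $z\ge v$ nodes is decidable in time $2^{(1-\eta/k)v}z^{O(1)}$.*

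**Proof.** Pad $v$ to a multiple of $k$ and apply Theorem 3.3.1. The total time is $(n^2+n^{k-\eta})z^{O(1)}$, where $n=2^{v/k}$. ∎

Such an algorithm would contradict the Strong Exponential Time Hypothesis, and also its weaker analogue for branching programs, studied in [1].

## 4 Architecture of the AKL Algorithm

AKL maintains a classification tree for each bit, and one search tree labelled with configurations. When the hypothesis changes, it corrects labels from the root downwards. Two things could make this expensive: a wrong hypothesis can write many wrong labels, and splitting a state can invalidate many right ones. Random audits control the first, and a naming rule controls the second.

### 4.1 Classification Trees

The classification tree for bit $i$ is binary. Its inner nodes carry suffixes, with $\varepsilon$ at the root, and its leaves carry distinct *names*. To *sift* a word $w$, start at the root, and at a node with suffix $e$ move to child $\lambda_i(we)$. The name reached is $\mathrm{cls}_i(w)$.

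Each state $q$ of $H_i$ is a name with an *access word* $\mathrm{acc}(q)$ that sifts to $q$. The initial state has access word $\varepsilon$, and
$$\delta_i(q,a)=\mathrm{cls}_i(\mathrm{acc}(q)a).$$
The output of a name is the side of the root on which it lies. Initially there are two leaves. The leaf not containing $\varepsilon$ becomes a state when some word $\mathrm{acc}(q)a$ first reaches it during the computation of $\delta_i$. That word is its access word.

Access words reach distinct states of $A_i$. So $H_i$ has at most $n_i$ states, and sifting takes at most $n_i$ queries.

**4.1.1. Lemma** (after [14]). *Let $q_0,\dots,q_r$ be the run of $H_i$ on $w=a_1\cdots a_r$, and suppose $\lambda_i(we)\ne\lambda_i(\mathrm{acc}(q_r)e)$. Given access to this run, $O(n_i+\log 2r)$ queries suffice to split one leaf into two states and update $H_i$. The update changes $O(n_i)$ transitions.*

**Proof.** Put $f(j)=\lambda_i(\mathrm{acc}(q_j)a_{j+1}\cdots a_re)$. Since $f(0)\ne f(r)$, binary search finds $j$ with $f(j-1)\ne f(j)$. The words $\mathrm{acc}(q_{j-1})a_j$ and $\mathrm{acc}(q_j)$ both sift to $q_j$, but the suffix $a_{j+1}\cdots a_re$ separates them. Replace the leaf by a node with this suffix and two leaves with these access words. Each transition into the old leaf needs one query, and each transition from a new state needs one sift. ∎

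In a split, one of the two leaves inherits the old name and the other gets a fresh name. The output of a name never changes. There are at most $s-k$ splits. We let $t\le s$ denote one plus the number of splits so far.

### 4.2 The Search Tree

The search tree is a prefix-closed set of words, initially $\{\varepsilon\}$. A node is either a leaf or an inner node with all $|\Sigma|$ children. Nodes are never deleted.

Each node $x$ has *cells* $(x,1),\dots,(x,k+1)$. Cells are ordered by the creation time of their node, and then by index. A cell is empty or holds an *entry*. Every write creates a new entry.

For $i\le k$, the *prediction* for $(xa,i)$ is $\delta_i(q,a)$, where $q$ is the entry of $(x,i)$. The prediction for $(xa,k+1)$ is $\mu(r,a,o)$. Here $r$ is the entry of $(x,k+1)$, and $o$ is the vector of outputs of the first $k$ entries of $xa$. At the root, the predictions are the initial states.

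A cell is *stale* if it is empty, if its prediction depends on an empty cell, or if its entry differs from its prediction. Predictions depend only on earlier cells. So before the first stale cell, the entries describe the actual runs of $H$.

The *true value* of $(x,i)$ is $\mathrm{cls}_i(x)$ for $i\le k$, and $\rho(x)$ for $i=k+1$. An entry is *right* if it equals the true value, and *wrong* otherwise. A wrong entry stays wrong, because a split can change a true value only to a fresh name.

AKL runs in phases $m=1,2,4,\dots$. In phase $m$ the search tree has at most $N=1+|\Sigma|m$ nodes. Each entry receives an independent uniform *priority* in $\{1,\dots,m\}$. It is *audited* once its priority is at most
$$g(t)=32\,t\,\lceil\log 2t\rceil^2 .$$

AKL always knows whether an audited entry is wrong. For a monitor entry this takes one query. For an entry of index $i\le k$, AKL sifts its node. While the entry remains right, AKL extends this sift by one query whenever its leaf is split. The total is at most $n_i$ queries per entry.

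**Algorithm 1. Phase $m$ of AKL.** Empty all cells. While the search tree has fewer than $m$ inner nodes, execute the first applicable rule.

1. If some cell is stale or holds an audited wrong entry, take the first such cell. If it is stale, write its prediction into it. Otherwise *repair* it.
2. If the monitor entry of some node $x$ is in $\mathit{Bad}$, query $x$. If $\rho(x)\in \mathit{Bad}$, report $x$. Otherwise repair $(x,k+1)$.
3. If some leaf has a tuple of entry values that no inner node has, give it children with empty cells.
4. Publish $H$. If a counterexample $w$ is supplied, query it and run $H$ on it. Apply Lemma 4.1.1 to a wrong output bit, with $e=\varepsilon$.

A *repair* performs one split. It is applied to a wrong entry, at a time when neither its cell nor any earlier cell is stale. The runs needed by Lemma 4.1.1 are therefore stored on the path from the root.

To repair $(x,i)$ with $i\le k$ and entry $q$, sift $x$. This finds a suffix $e$ on which $x$ and $\mathrm{acc}(q)$ differ. Apply the lemma to $x$ and $e$.

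To repair $(x,k+1)$, note that the monitor entry of the root is right. Binary search finds consecutive prefixes $y$, $ya$ of $x$ whose monitor entries are right and wrong respectively. Then $\lambda^H(ya)\ne\lambda(ya)$. Apply the lemma to $ya$ and a differing bit, with $e=\varepsilon$.

### 4.3 Naming after a Split

The old name should usually stay with the larger part. Counting the parts would take too many queries, so AKL samples. The sample may contain wrong entries, which the last step below handles.

**Algorithm 2. Splitting the name $q$ of bit $i$.**

1. Let $\Gamma$ be the set of cells of index $i$ with entry $q$. If it is empty, assign the names arbitrarily and return.
2. Draw $\lceil\log N\rceil$ cells from $\Gamma$, independently and uniformly. Sift their nodes to find which entries were right before the split.
3. If one was right, give the name $q$ to the new leaf containing the node of the first such entry.
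4. Otherwise empty all cells of $\Gamma$ and assign the names arbitrarily.

## 5 Correctness and Complexity of AKL

### 5.1 Analysis of One Phase

**5.1.1. Proposition.** *Every reported word is a failing test. Every published hypothesis is safe, and at most $s$ are published.*

**Proof.** Rule 2 verifies a word before reporting it. When rule 4 is reached, no cell is stale, so each node holds its configuration under $H$. Since rule 3 does not apply, the configurations of the inner nodes include the initial one and are closed under successors. Since rule 2 does not apply, none is bad. Each publication except possibly the last is followed by a split. ∎

Within a phase, each cell is written at most once between consecutive splits, so every phase is finite. Probabilities in this subsection are conditional on an arbitrary history before phase $m$.

We may view each iteration as scanning the cells in order until it finds one that is stale or holds an audited wrong entry. An entry is *met* when the scan reaches it and it is wrong but not stale. It is *missed* if it is not audited when first met.

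**5.1.2. Audit Lemma.** *The expected number of entries missed in phase $m$ is at most $m/16$.*

**Proof.** The priority of an entry has no effect on the trees, the entries or the published hypotheses until the entry is first met. We may therefore draw the priority at that moment. With probability $\min(1,g(t)/m)$ the entry is audited, a repair follows, and $t$ increases. So the expected number of misses at any one value of $t$ is at most $m/g(t)$. Finally,
$$\sum_{t\ge1}\frac m{g(t)}\le\frac m{32}\Big(1+\int_1^\infty\frac{dt}{t\log^2 2t}\Big)=\frac{m(1+\ln2)}{32}<\frac m{16}.\qquad∎$$

**5.1.3. Lemma.** *If $m\ge4M$, then AKL proceeds from phase $m$ to phase $2m$ with probability at most $1/4$.*

**Proof.** To finish the phase, rule 3 must expand $m/2$ nodes. Whenever it does so, the scan has passed all cells. Every wrong entry present at that time has therefore been missed.

Suppose $x$ and then $y$ are expanded in the phase, and that they have the same configuration in the SUT. Their cells have the same true values. When $y$ is expanded their tuples differ, so one of them holds a missed entry.

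Hence at most $M$ of the expanded nodes never hold a missed entry during the phase. Finishing requires at least $m/2-M\ge m/4$ misses. Apply Lemma 5.1.2 and Markov's inequality. ∎

Say that a split *spoils* an entry if it turns it from right to wrong.

**5.1.4. Naming Lemma.** *For each $i\le k$, the expected number of entries of index $i$ spoiled in phase $m$ is at most $2N\log(3N)$.*

**Proof.** Consider a split of the name $q$. Let it divide the search tree nodes $x$ with $\mathrm{cls}_i(x)=q$ into parts of sizes $u\le v$. Let $u'\le u$ and $v'\le v$ be the numbers of right entries of index $i$ in these parts.

Only step 3 of Algorithm 2 can spoil entries. Given that this step is used, its chosen entry is uniform among the right ones. The expected number spoiled is then
$$\frac{2u'v'}{u'+v'}\le2u.$$

Let $N_q$ be the number of search tree nodes that sift to $q$, and put $\Psi=\sum_qN_q\log N_q\ge0$. The nodes present at the start of the phase contribute at most $\log N$ each. Adding a node increases $\Psi$ by at most $\log(3N)$. A split decreases it by
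$$u\log\frac{u+v}u+v\log\frac{u+v}v\ge u,$$
where terms with a zero factor vanish. So in every execution the values $u$ sum to at most $N\log(3N)$. Summing the conditional expectations proves the lemma. ∎

**5.1.5. Lemma.** *For each $i\le k+1$, the number $W_i$ of entries of index $i$ written in phase $m$ has expectation $O(m\log2m+s)$.*

**Proof.** Let $B_i$ count the entries of index $i$ that are wrong when written. Such an entry is met in the next iteration, where it is missed or causes a split. By Lemma 5.1.2, $\mathbb E B_i\le m/16+s$.

Let $D_i$ count the spoiled entries. Call an execution of step 4 of Algorithm 2 *unlucky* if more than half the entries in $\Gamma$ were right. Let $Z_i$ count the entries removed by unlucky executions. A split is unlucky with probability at most $2^{-\lceil\log N\rceil}\le1/N$, and it removes at most $N$ entries. So $\mathbb EZ_i\le s$. For the monitor index, $D_{k+1}=Z_{k+1}=0$.

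Every entry has one of four fates.

1. It is present when the phase or the run ends. There are at most $N$ of these.
2. It is overwritten or removed while wrong. There are at most $B_i+D_i$ of these.
3. It is overwritten while right. A write changes the value, so its successor is wrong when written. There are at most $B_i$ of these.
4. It is removed by Algorithm 2 while right. Unless the execution is unlucky, at least as many wrong entries as right ones are removed. There are at most $B_i+D_i+Z_i$ of these.

Thus $W_i\le N+3B_i+2D_i+Z_i$, and Lemma 5.1.4 completes the proof. ∎

### 5.2 The Total Cost

The scan used in the analysis is too slow to perform. We next show that it can be avoided.

**5.2.1. Proposition.** *A phase with $W$ writes, $Q$ queries and $X$ changes of hypothesis transitions can be implemented in time $O(km+W+Q+X)$, multiplied by a factor polylogarithmic in $m$ and $s$. Each supplied word $w$ takes $O(k|w|)$ additional time.*

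**Proof.** All sets below are kept in balanced search trees.

*Stale cells.* For $i\le k$, put the cell $(xa,i)$ into a bucket determined by $i$, the value in $(x,i)$, the letter $a$, and its own value. Here "empty" counts as a value. Either all cells of a bucket are stale or none is. Keep the first cell of each stale bucket in a priority queue. Changing an entry moves at most $1+|\Sigma|$ cells between buckets. Changing one transition changes the status of at most two buckets, whatever their sizes.

Root cells and monitor cells are re-evaluated directly when an argument of their prediction changes. Each node stores its output vector. Names keep their outputs, so a split changes no such vector except through a change of entry.

*Audits and samples.* Keep the entries ordered by priority, to find those that become audited when $t$ increases. Group all entries by index and value, with subtree counts for sampling. Separately group the audited right entries in the same way. Keep the audited wrong entries in cell order, and keep the set of bad monitor entries.

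*Equal tuples.* At each node, arrange the $k+1$ values as the leaves of a fixed balanced binary tree. A global dictionary assigns an identifier to each pair of child identifiers. Equal tuples then have equal root identifiers, and a change of value takes $O(\log 2k)$ dictionary operations. Group nodes by root identifier, and keep the set of non-empty groups with no inner node. This implements rule 3.

*Words.* Jump pointers give access to any ancestor, and hence to stored runs, in logarithmic time. Each new access word is an earlier access word followed by a letter. Each new suffix is a segment of a tree path or supplied word, followed by an earlier suffix. So every query is specified by $O(1)$ references.

Creating a node or emptying it at the start of a phase takes $O(k)$ of these operations. ∎

**5.2.2. Amortisation Theorem.** *Fix the alphabet. For every SUT, every monitor with $M$ finite and every environment, AKL is an LBT tool in the sense of Definition 2.3. It needs to know neither $s$ nor $M$. It publishes at most $s$ hypotheses, and the $i$-th component of each has at most $n_i$ states. Its expected number of queries is*
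$$O\big(s^2\log^2(2s)\log^2(2M)+s\log(L+2)\big).$$
*With unit-cost queries, its expected total time, including all monitor calls, is*
$$\tilde O(kM+s^2)+O(kL).$$

**Proof.** Correctness follows from Section 4.1 and Proposition 5.1.1. Consider phase $m$, and put $n_{k+1}=1$.

An entry is ever audited only if its priority is at most $g(s)$. This has probability $p=\min(1,g(s)/m)$, independently of the history before the entry is written. By Lemma 5.1.5, the expected number of audit queries is at most
$$p\sum_{i=1}^{k+1}n_i\,\mathbb EW_i=O\big(ps(m\log2m+s)\big)=O\big(s^2\log^2(2s)\log2m\big).$$

A split of bit $i$, including its repair and naming, takes $O(n_i\log2m)$ further queries and changes $O(n_i)$ transitions. There are fewer than $n_i$ splits of this bit. Binary searches on supplied words add $O(s\log(L+2))$ queries over the whole run. By Lemma 5.1.5 and Proposition 5.2.1, the expected time of the phase, excluding supplied words, is $km+s^2$ up to a factor polylogarithmic in $m$ and $s$.

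Let $m_0$ be the least power of two that is at least $4M$. There are $O(\log2M)$ phases up to $m_0$, and their values of $m$ sum to $O(M)$. By Lemma 5.1.3, phase $2^jm_0$ is reached with probability at most $4^{-j}$. Its cost bounds exceed those of phase $m_0$ by a factor of at most $2^j(j+1)^{O(1)}$. The resulting series converges, which gives both bounds. ∎

AKL can also read a file in the manner of FID, and it then has the compatibility property of [16, Theorem 4.2.7].

**5.2.3. Corollary.** *Given a file of non-empty words of total length $L$, AKL can produce after each word a safe hypothesis that agrees with the SUT on all words read so far, until it reports a failing test. With unit-cost queries, the expected total time is $\tilde O(kM+s^2)+O(sL)$.*

**Proof.** Simulate the environment. Query each new word and run the hypothesis on it. After each publication, replay the words read so far on the components that have changed. Supply any word with a wrong output bit, together with the run of that component. If there is none, read the next word. Each of the fewer than $s$ splits changes one component, so the additional time is $O(sL)$. ∎

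On the files of Theorem 3.3.1 this is $n^{k-1}z^{O(1)}$. There is no conflict with Corollary 3.3.2, because AKL produces different hypotheses from FID.

Finally, the advantage over separated tools does not depend on counting a long query as one step.

**5.2.4. Corollary.** *On the instances of Theorem 3.2.2 with $h\ge s^5$, AKL takes expected time $\tilde O(M)$ even if each query is charged its length. Every tool that publishes the correct hypothesis makes $\Omega(M)$ monitor calls. Every separated tool with the given learner makes $\Omega(sM/\log^2s)$ monitor calls in expectation.*

**Proof.** After $nb+d$ letters the monitor is in an absorbing state. So under a fixed hypothesis with at most $s$ states, the prefixes of any one word have at most $2s+d$ distinct configurations. Nodes expanded under the same hypothesis have distinct configurations, and there are at most $s$ hypotheses. The search tree therefore has depth at most $s(2s+d)$.

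Supplied words have length at most $2s$, and access words have length less than $s$. Each split extends an earlier suffix by one segment. So every query has length $O(s^2(s+d))$. Since $d=O(\log M)$, the expected total length of the queries is $\tilde O(s^5)$. Theorem 5.2.2 gives the upper bound.

The proof of Theorem 3.2.2 shows that publishing $S_n$ requires testing all $h$ states of $C_n$. The last claim follows from that theorem. ∎

## 6 Conclusions

For safety requirements, the cost of checking many hypotheses comes from the interface between learner and checker. If only violations cross that interface and the monitor is a black box, every polynomial learner can be made to pay for nearly $s$ full checks. If the checker may also audit its search tree, an entire run takes the expected computation of one explicit-state check plus $s^2$, up to logarithmic factors and the processing of supplied tests. For one output bit, the query count is within polylogarithmic factors of the bound of Rivest and Schapire [14].

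The results have limits. Both lower bounds choose the fallback tests adversarially. The general upper bound counts queries rather than their lengths, and deep search trees produce long queries. For many bits, $s^2$ can exceed by a factor $k$ the $\sum_in_i^2$ queries that suffice to learn the components separately. AKL also converges through counterexamples, whereas FID is designed to exploit any file that reaches all live states.

Two questions remain open. The first is whether a deterministic algorithm can achieve the same bounds. The second concerns liveness requirements, for which the search for accepting cycles would also have to be amortised.
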